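# LONG-RUN COVARIANCES UNDER ASSOCIATION: STRONG CONSISTENCY WITHOUT DECAY RATES AND THE SHARP BANDWIDTH RANGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Gamma$ be the limit covariance of the empirical process of a strictly stationary associated sequence. We show that the histogram estimator of $\Gamma$ with triangular (Bartlett) lag weights is strongly consistent without any prescribed decay rate for the covariances. For bandwidths that tend to infinity and are $o(n/\ln\ln n)$, it converges at every $(s,t)$ for which $\Gamma(s,s)$ and $\Gamma(t,t)$ are finite, and it converges in trace norm if the diagonal of $\Gamma$ is integrable. If the marginal distribution is continuous and $\Gamma$ is continuous after transformation to uniform marginals, it converges uniformly for bandwidths that tend to infinity and are $O(\sqrt n)$. Counterexamples show that both ranges are sharp. The first range also holds for the Bartlett variance estimator of every stationary associated sequence with finite variance and summable covariances. For a continuous marginal, it follows that the Cramér-von Mises test with estimated eigenvalues has the correct asymptotic level whenever its statistic has bounded mean.

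**Keywords:** association, empirical process, long-run variance, strong consistency, bandwidth, eigenvalues.

**AMS Subject Classification (2020):** 62G20, 62G30, 62M10, 60F15.

## 1. Introduction

Let $X_n$ be a strictly stationary sequence with distribution function $F$ and empirical distribution function $\widehat F_n$. The limit covariance of $\sqrt n(\widehat F_n-F)$ is

$$\Gamma(s,t)=\sum_{k\in\mathbb Z}\varphi_k(s,t),\qquad \varphi_k(s,t)=\mathrm P(X_0\le s,X_k\le t)-F(s)F(t).\tag{1.1}$$

The critical values of the Cramér-von Mises test depend on the whole spectrum of this unknown kernel. We study its estimation when the variables are associated in the sense of Esary, Proschan and Walkup [8], that is, when coordinatewise nondecreasing functions of finitely many of them are nonnegatively correlated. For such sequences, convergence in distribution needs no decay rate. Summable covariances give the central limit theorem (Newman [16]), and for continuous $F$ the condition $\int\Gamma(t,t)\,dF(t)<\infty$ gives convergence of the empirical process in $L^2$ (Morel and Suquet [15]). We ask whether $\Gamma$ can be recovered almost surely under equally weak conditions.

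Franche [10] and Azevedo and Oliveira [1] began the estimation of $\Gamma$ and its eigenvalues. Our starting point is Henriques and Oliveira [12], who proved pointwise and uniform strong consistency of a histogram estimator, and strong consistency of each eigenvalue. They verified their assumptions for bounded densities, geometrically decreasing covariances and truncation lags $n^\beta$ with $\beta<1/3$. In [13] they obtained rates under sufficiently fast polynomial decrease. Under summability alone, Peligrad and Suresh [18] proved mean square consistency of a block estimator of the long-run standard deviation.

Outside association, Berkes, Horváth, Kokoszka and Shao [3] proved almost sure convergence of the Bartlett estimator for regular bandwidths $O(n/\ln^4n)$, assuming fourth moments and a cumulant condition. Other strong consistency results use rates in a strong invariance principle [9] or functional dependence conditions [11].

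We give the histogram estimator triangular weights, which make it nonnegative definite, and prove the following for bandwidths $q_n\to\infty$.

1. If $q_n=o(n/\ln\ln n)$, the estimator converges almost surely at $(s,t)$ whenever $\Gamma(s,s)$ and $\Gamma(t,t)$ are finite. It converges almost surely in trace norm whenever the diagonal of $\Gamma$ is integrable. Both conclusions fail for $q_n=\lceil cn/\ln\ln n\rceil$, for every $c>0$, even with independent data.
2. If $q_n=O(\sqrt n)$, the estimator converges uniformly almost surely whenever $F$ and $\Gamma$ are continuous in the sense of assumption (C) below. For every sequence $q_n=o(n)$ with $q_n/\sqrt n$ unbounded, there is a sequence satisfying (C) for which this fails even in probability.

The convergence is simultaneous over the bandwidths in each range, so the bandwidth may depend on the data. We do not give convergence rates. For the unweighted estimator of [12] we obtain only a smaller range (Remark 5.4).

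The usual blocking argument replaces blocks by independent copies, at a cost measured by a tail of the covariance series. Without a decay rate these costs need not be summable. In Section 4 we arrange the estimates so that the covariance between two adjacent dyadic blocks is charged with bounded total weight, however many bandwidths it affects. Section 5 proves consistency, Section 6 gives the counterexamples, and Section 7 treats the eigenvalues and the test.

## 2. Definitions and assumptions

A stationary sequence can be extended to $\mathbb Z$, so we assume throughout:

**(A)** $X_n$, $n\in\mathbb Z$, is strictly stationary and associated, with distribution function $F$.

We work on the canonical space, with shift $\theta$. Association gives $\varphi_k\ge0$, so $\Gamma$ is well defined with values in $[0,\infty]$. For uniform convergence we also assume:

**(C)** $F$ is continuous, and the kernel (1.1) of the uniform variables $F(X_n)$ is finite and continuous on $[0,1]^2$.

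This holds if $F$ is continuous and $\sum_k\sup_{s,t}\varphi_k(s,t)<\infty$. In particular it holds under the assumptions of the consistency theorems in [12].

For an integer bandwidth $q\geq1$, define

$$\widehat\Gamma_{n,q}(s,t)=\frac1n\sum_{i,j=1}^n\Big(1-\frac{|i-j|}q\Big)_+\big(I_{\{X_i\le s\}}-\widehat F_n(s)\big)\big(I_{\{X_j\le t\}}-\widehat F_n(t)\big).\tag{2.1}$$

For real observations $\xi_1,\dots,\xi_n$ with mean $\bar\xi_n$, the corresponding variance estimator is

$$\widehat\sigma^2_{n,q}=\frac1n\sum_{i,j=1}^n\Big(1-\frac{|i-j|}q\Big)_+(\xi_i-\bar\xi_n)(\xi_j-\bar\xi_n)
=\frac1{nq}\sum_{i\in\mathbb Z}\Big(\sum_{j\in(i,i+q]\cap(0,n]}(\xi_j-\bar\xi_n)\Big)^2.\tag{2.2}$$

The same identity shows that (2.1) is a nonnegative definite kernel.

Given a deterministic sequence $b_n$, we say that $Y_{n,q}\to y$ *in the range $b_n$* if

$$\lim_{a\to\infty}\limsup_{n\to\infty}\max_{a\le q\le b_n}|Y_{n,q}-y|=0\qquad a.s.$$

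Then $Y_{n,q_n}\to y$ almost surely for every choice of $q_n\le b_n$, random or not, that tends to infinity almost surely. We consider two ranges:

**(B1)** $b_n\to\infty$ and $b_n=o(n/\ln\ln n)$;

**(B2)** $b_n\to\infty$ and $b_n=O(\sqrt n)$.

In either case we may assume that $b_n$ is nondecreasing and that $b_n\le n$.

## 3. Notation and preliminary results

In Sections 3 and 4, $\xi_i=\xi_0\circ\theta^i$ is a centered associated sequence with
$$\sigma^2=\sum_{k\in\mathbb Z}\mathrm{Cov}(\xi_0,\xi_k)<\infty .$$
We call $1,2,4,\dots$ the dyadic integers. For an interval $J$ put $S(J)=\sum_{i\in J}\xi_i$, and let $S_m=S((0,m])$ and $Z_l=2^{-l/2}S_{2^l}$. Since $\mathrm ES_m^2/m$ increases to $\sigma^2$, the numbers

$$\delta_l=\mathrm EZ_{l+1}^2-\mathrm EZ_l^2=2^{-l}\,\mathrm{Cov}\big(S_{2^l},S_{2^l}\circ\theta^{2^l}\big)$$

are nonnegative and satisfy $\sum_l\delta_l\le\sigma^2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$.

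We use three known results.

**Lemma 3.1** ([5, Theorem 1.5.3]). *Let $Y$ be an associated square integrable vector. If $f$ and $g$ have Lipschitz constants $a_i$ and $a'_i$ in the $i$-th coordinate, then*
$$|\mathrm{Cov}(f(Y),g(Y))|\le\sum_{i,j}a_ia'_j\,\mathrm{Cov}(Y_i,Y_j).$$

**Lemma 3.2** (see [4, 7]). *Let $Y_1,\dots,Y_N$ be associated and square integrable, and let $Y_1^*,\dots,Y_N^*$ be independent with the same marginals. Then $\mathrm E\phi(\sum Y_a^*)\le\mathrm E\phi(\sum Y_a)$ for convex $\phi$. If moreover $\phi'$ is 2-Lipschitz, the difference is at most $\sum_{a\ne b}\mathrm{Cov}(Y_a,Y_b)$.*

Indeed, for $N=2$ and smooth $\phi$ the difference is $\iint\phi''(x+y)\mathrm{Cov}(I_{\{Y_1>x\}},I_{\{Y_2>y\}})\,dx\,dy$, and induction gives the general case.

We will apply this to $Y_a=g(S_{2^l}\circ\theta^{a2^l})$, $0\le a<2^s$, with $g$ nondecreasing and 1-Lipschitz. By Lemma 3.1,

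$$\sum_{a\ne b}\mathrm{Cov}(Y_a,Y_b)\le2^{l+s}(\delta_l+\dots+\delta_{l+s-1}).\tag{3.1}$$

**Lemma 3.3** (Newman [16], Newman and Wright [17]). *The variables $S_m/\sqrt m$ converge in distribution to $N(0,\sigma^2)$, and for $x>0$,*
$$\mathrm P\Big(\max_{k\le m}|S_k|\ge x+\sigma\sqrt{2m}\Big)\le2\,\mathrm P(|S_m|\ge x).$$

As the variances also converge, $S_m^2/m$ and $\max_{k\le m}S_k^2/m$ are uniformly integrable, with means at most $C\sigma^2$.

## 4. Summable tail inequalities

The first lemma treats all block lengths together. It bounds the sum of their interactions by products of two maxima, and only then applies Lemma 3.1.

**Lemma 4.1.** *Let $\mathcal P$ be a set of dyadic integers. For $p\in\mathcal P$, let $n_p\ge p$ be dyadic, let $x_p>0$, and let $g_p:\mathbb R\to[0,x_p]$ be nondecreasing and 1-Lipschitz. Suppose that $x_{p'}\ge\frac43x_p$ whenever $p'>p$. Put $G_p(m)=\sum_{0\le a<m/p}g_p(S_p\circ\theta^{ap})$. Then*

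$$\sum_p\frac{x_p}{n_p}\mathrm E\big(G_p(n_p)-x_p\big)_+\le16\sigma^2+16\sum_{p,p'}\sum_m\frac1m\,\mathrm E\Big(G_p(m)-\frac{x_p}4\Big)_+\mathrm EG_{p'}(m),$$

*where $m$ runs over the dyadic integers with $p\vee p'\le m<n_p\wedge n_{p'}$.*

**Proof:** Fix $m=2^l$ and consider those $p$ with $p\le m<n_p$. Write $u_p=G_p(m)$ and $v_p=u_p\circ\theta^m$. Then

$$0\le\Delta_p(m):=(u_p+v_p-x_p)_+-(u_p-x_p)_+-(v_p-x_p)_+\le v_pI_{\{u_p>x_p/2\}}+u_pI_{\{v_p>x_p/2\}}.$$

Let $A=\max_p(u_p-x_p/4)_+$ and $B=\max_pu_p$. If $u_p>x_p/2$, then $x_p<4A$, and the sum of all such $x_p$ is at most $16A$. Hence

$$\sum_px_p\Delta_p(m)\le16\big(A\cdot B\circ\theta^m+B\cdot A\circ\theta^m\big).$$

Both $A$ and $B$ are 1-Lipschitz in each of $\xi_1,\dots,\xi_m$. By Lemma 3.1, the right side has mean at most $32(\mathrm EA\,\mathrm EB+m\delta_l)$.

Now bound the maxima in $\mathrm EA$ and $\mathrm EB$ by sums, divide by $2m$, and sum over $m$. For each $p$, the sum of $\mathrm E\Delta_p(m)/(2m)$ telescopes to $\mathrm E(G_p(n_p)-x_p)_+/n_p$, because $G_p(p)\le x_p$. ■

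The next lemma is a dyadic version, under association, of the theorem of Hsu and Robbins [14].

**Lemma 4.2.** *For every $h>0$, $\ \sum_{p\ \mathrm{dyadic}}ph^2\,\mathrm P(S_p>2ph)\le C\sigma^2$.*

**Proof:** By scaling, let $\sigma=1$. The terms with $ph^2<8$ contribute at most 16. For the other $p=2^l$, let $x=S_p-ph$, let $y$ be an independent copy of $x$, and put $a_p=\mathrm Ex_+^2/p\le1$. We have

$$(x+y)_+^2\le x_+^2+y_+^2+2x_+y_+-\tfrac12p^2h^2I_{\{x>ph,\ y<-ph/2\}}.$$

Also $\mathrm Ex_+\le\mathrm ES_p^2/(4ph)\le1/(4h)$, and $\mathrm P(y<-ph/2)\ge1/2$ by Chebyshev's inequality. Lemma 3.2 gives $2pa_{2p}\le\mathrm E(x+y)_+^2+2p\delta_l$. Therefore

$$\tfrac18ph^2\,\mathrm P(S_p>2ph)\le a_p-a_{2p}+\frac1{16ph^2}+\delta_l ,$$

and the right side has bounded sum. ■

For the rest of this section $\sigma=1$. We next show that $Z_l$ has Gaussian tails up to a summable error. The proof uses a standard exponential bound for self-normalized martingales (see [2, 6]).

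**Lemma 4.3.** *Let $\eta_l=\sup_{x\ge0}\big(\mathrm P(|Z_l|>x)-2e^{-x^2/200}\big)_+$. Then $\sum_l\eta_l\le3$.*

**Proof:** Since $e^{x-x^2/2}\le1+x+x^2/2$, every square integrable $D$ with $\mathrm E(D\mid\mathcal F)=0$ satisfies

$$\mathrm E\Big[\exp\Big(uD-\frac{u^2}2\big(D^2+\mathrm E(D^2\mid\mathcal F)\big)\Big)\,\Big|\,\mathcal F\Big]\le1,\qquad u\in\mathbb R.\tag{4.1}$$

We construct pairs $(W_l,Q_l)$ such that $W_l$ has the law of $Z_l$ and

$$Q_l\ge0,\qquad\mathrm EQ_l=2\mathrm EZ_l^2\le2,\qquad\mathrm Ee^{uW_l-u^2Q_l/2}\le1\quad\text{for all }u.$$

Start with $W_0=\xi_1$ and $Q_0=\xi_1^2+\mathrm E\xi_1^2$. Given the $l$-th pair, take two independent copies $(W,Q)$ and $(W',Q')$, and let $\mathcal F$ be the $\sigma$-field they generate. By Lemma 3.2, $(W+W')/\sqrt2$ precedes $Z_{l+1}$ in the convex order. Strassen's theorem [20] says that two laws in convex order are the marginals of a martingale. So, on an extended space, there is $D$ with $\mathrm E(D\mid\mathcal F)=0$ such that $W_{l+1}=(W+W')/\sqrt2+D$ has the law of $Z_{l+1}$. Necessarily $\mathrm ED^2=\delta_l$. By (4.1), the choice

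$$Q_{l+1}=\tfrac12(Q+Q')+D^2+\mathrm E(D^2\mid\mathcal F)$$

has the required properties.

Markov's inequality with $u=\pm x/100$ gives $\mathrm P(|W_l|>x,\,Q_l\le100)\le2e^{-x^2/200}$. Thus $\eta_l\le\mathrm P(Q_l>100)$.

The quantity $\sqrt{(Q+Q')/2}-(\sqrt Q+\sqrt{Q'})/2$ is nonnegative, and it is at least 1 on $\{Q>100,\ Q'\le4\}$. Since $\mathrm P(Q'\le4)\ge1/2$, we obtain
$$\mathrm E\sqrt{Q_{l+1}}-\mathrm E\sqrt{Q_l}\ge\eta_l/2 .$$
Summing and using $\mathrm E\sqrt{Q_l}\le\sqrt2$ completes the proof. ■

We now choose truncation levels adapted to the sequence:

$$\rho_l=\frac1{400}\sum_{k\ge0}2^{-|k-l|/8}\big(\delta_k+\eta_k+(k+2)^{-2}\big),\qquad\tau_l=\ln\frac1{\rho_l},\qquad L_l=100\sqrt{\tau_l},\qquad w_l=2^{l/2}L_l.$$

Then $\sum_l\rho_l\le1/e$, so $\tau_l\to\infty$. Directly from the definitions,

$$\begin{gathered}1\le\tau_l\le C\ln(l+2),\qquad|\tau_{l+1}-\tau_l|\le\tfrac18\ln2,\qquad w_{l+1}\ge\tfrac43w_l,\\ \eta_l\le C\rho_l,\qquad\delta_l+\dots+\delta_{l+s}\le C2^{s/8}\rho_l .\end{gathered}\tag{4.2}$$

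Put $Y_l=\min(Z_l^2,4L_l^2)$ and $c_1=1/40000$, so that $4c_1L_l^2=\tau_l$. The definition of $\eta_l$ and (4.2) give

$$\mathrm P(Y_l>y)\le Ce^{-c_1y},\qquad y\ge0.\tag{4.3}$$

The values above the truncation level are controlled, at all large scales, by one integrable variable.

**Lemma 4.4.** *Let $M_l$ be the maximum of $|S(J)|$ over intervals $J\subset(0,2^l]$. There are variables $H_a\ge0$, with $\mathrm EH_a\le C$ and $\mathrm EH_a\to0$, such that for $l\ge a$ and integers $u\le v$,*

$$\sum_{i=u}^v2^{-l}(M_l-w_l)_+^2\circ\theta^i\le\sum_{i=u}^{v+2^l}H_a\circ\theta^i.$$

**Proof:** The sequence $-\xi_i$ is also associated. So it suffices to treat $M_l^+=\max_JS(J)$, where the empty interval is allowed. Put $d_l=w_{l+1}-w_l\ge w_l/3$. We claim that

$$(x+y-w_{l+1})_+^2\le(x-w_l)_+^2+(y-w_l)_+^2+2(x-d_l)_+(y-d_l)_+ .$$

This is clear if $x\wedge y\le d_l$. Otherwise, the function $f(z)=(z-w_{l+1})_+^2$ has $f''\le2$, so
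$$f(x+y)-f(x+d_l)-f(d_l+y)+f(2d_l)\le2(x-d_l)(y-d_l),$$
which gives the claim.

Define
$$P_l=2^{-l}(M_l^+-w_l)_+^2,\qquad R_l=2^{-l}(M_l^+-d_l)_+\,(M_l^+\circ\theta^{2^l}-d_l)_+ .$$
As $M_{l+1}^+\le M_l^++M_l^+\circ\theta^{2^l}$, the claim yields $P_{l+1}\le\frac12(P_l+P_l\circ\theta^{2^l})+R_l$. By induction,
$$P_l\le\Pi_aP_a+\sum_{k=a}^{l-1}\Pi_{k+1}R_k,$$
where $\Pi_k$ averages over the shifts $\theta^{j2^k}$, $0\le j<2^{l-k}$. Hence the stated inequality holds with $H_a=P_a+\sum_{k\ge a}R_k$.

By Lemma 3.3, $\mathrm EP_a$ is bounded and tends to zero. Using in turn Lemma 3.1, the Cauchy-Schwarz inequality and Lemma 3.3,

$$\mathrm ER_l\le\delta_l+2^{-l}\big(\mathrm E(M_l^+-d_l)_+\big)^2\le\delta_l+C\,\mathrm P(M_l^+>w_l/3)\le\delta_l+C\,\mathrm P\big(|Z_l|>15\sqrt{\tau_l}\big).$$

The last expression is at most $C\rho_l$, which is summable. ■

The truncated values concentrate after only $O(\ln l)$ blocks. This is the source of the iterated logarithm in (B1).

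**Lemma 4.5.** *Let $0<\varepsilon<1$, and let $N_l$ be the least dyadic integer not below $C_0\tau_l/\varepsilon^2$, where $C_0$ is a sufficiently large absolute constant. Put*
$$\overline Y_l=\frac1{N_l}\sum_{0\le a<N_l}Y_l\circ\theta^{a2^l},\qquad e_l=\mathrm E\min(Z_l^2,\sqrt{\tau_l}).$$
*Then $\sum_l\mathrm E\big(|\overline Y_l-e_l|-6\varepsilon\big)_+\le C_\varepsilon$.*

**Proof:** Define the nondecreasing functions
$$\psi_l(z)=\min(z_+^2,\sqrt{\tau_l}),\qquad\chi_l(z)=\big(\min(z_+^2,4L_l^2)-\sqrt{\tau_l}\big)_+ .$$
Then $Y_l=(\psi_l+\chi_l)(Z_l)+(\psi_l+\chi_l)(-Z_l)$. Let $\overline\psi_l$ and $\overline\chi_l$ be the averages of $\psi_l(Z_l)$ and $\chi_l(Z_l)$ over the $N_l$ blocks. Since we may replace $\xi_i$ by $-\xi_i$, it suffices to prove

$$\sum_l\mathrm E\big(|\overline\psi_l-\mathrm E\overline\psi_l|-2\varepsilon\big)_+\le C_\varepsilon,\qquad\sum_l\mathrm E(\overline\chi_l-\varepsilon)_+\le C_\varepsilon.\tag{4.4}$$

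In both parts we use the inequality $(y-2b)_+\le(y-b)_+^2/(4b)$, valid for $b>0$.

*First sum.* If the blocks were independent, (4.3) and Bernstein's inequality would bound the probability of a deviation larger than $y\ge\varepsilon$ by $2e^{-cN_l\varepsilon y}$. The function $\psi_l$ is $2\tau_l^{1/4}$-Lipschitz. So Lemma 3.2, (3.1) and (4.2) give, for large $C_0$,

$$\mathrm E\big(|\overline\psi_l-\mathrm E\overline\psi_l|-\varepsilon\big)_+^2\le Ce^{-cN_l\varepsilon^2}+C\sqrt{\tau_l}\,N_l^{-7/8}\rho_l\le C\rho_l .$$

This proves the first bound in (4.4).

*Second sum.* Apply Lemma 4.1 with

$$p=2^l,\qquad n_p=N_lp,\qquad x_p=16w_l,\qquad g_p(s)=\frac{\sqrt p}{4L_l}\,\chi_l\Big(\frac s{\sqrt p}\Big).$$

The function $g_p$ is 1-Lipschitz and bounded by $w_l$. The left side in Lemma 4.1 equals $4\sum_l\mathrm E(\overline\chi_l-64L_l^2/N_l)_+$, and $64L_l^2/N_l\le\varepsilon$ for large $C_0$. It remains to bound the right side.

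By (4.3), both $\mathrm E\chi_l(Z_l)$ and $\mathrm Ee^{c_1\chi_l(Z_l)/2}-1$ are at most $Ce^{-c_1\sqrt{\tau_l}}$. Thus, for $p\le m\le n_p$,

$$\mathrm EG_p(m)\le C_\varepsilon\sqrt p\,\tau_le^{-c_1\sqrt{\tau_l}}.\tag{4.5}$$

Moreover, a sum $T$ of at most $N_l$ independent copies of $\chi_l(Z_l)$ satisfies $\mathrm Ee^{c_1T/2}\le C_\varepsilon$. Therefore $\mathrm E(T-8L_l^2)_+^2\le C_\varepsilon e^{-4c_1L_l^2}=C_\varepsilon\rho_l$. Lemma 3.2, (3.1) and (4.2) now give
$$\mathrm E\big(G_p(m)-x_p/8\big)_+^2\le C_\varepsilon p\rho_l+CpN_l^{9/8}\rho_l ,$$
and hence

$$\mathrm E\big(G_p(m)-x_p/4\big)_+\le C_\varepsilon\sqrt p\,\tau_l\rho_l.\tag{4.6}$$

By (4.5) and (4.6), the triple sum in Lemma 4.1 is at most

$$C_\varepsilon\sum_{l,l'}2^{-|l-l'|/2}\rho_l\,\tau_l\tau_{l'}e^{-c_1\sqrt{\tau_{l'}}}.$$

Here $\tau_l\le\tau_{l'}(1+|l-l'|)$, and $\tau^2e^{-c_1\sqrt\tau}$ is bounded. So the sum is at most $C_\varepsilon\sum_l\rho_l\le C_\varepsilon$. ■

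## 5. Consistency

We begin with an integrated statement, which will give both pointwise convergence and convergence of traces.

**Theorem 5.1.** *Let $\mu$ be a $\sigma$-finite measure on a parameter space, and let $\xi_i(t)=\xi_0(t)\circ\theta^i$ be jointly measurable. Suppose that, for each $t$, this sequence is centered, square integrable and associated. Put $\sigma^2(t)=\sum_k\mathrm{Cov}(\xi_0(t),\xi_k(t))$, and let $\widehat\sigma^2_{n,q}(t)$ be the estimator (2.2). If $\int\sigma^2d\mu<\infty$ and (B1) holds, then*
$$\int\widehat\sigma_{n,q}^2\,d\mu\longrightarrow\int\sigma^2d\mu\qquad\text{in the range }b_n.$$

**Proof:** We may assume $\int\sigma^2d\mu=1$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$.

We will apply Section 4 to $\xi_i(t)/\sigma(t)$ for each $t$ with $0<\sigma(t)<\infty$, and integrate the resulting inequalities against $\sigma^2(t)\,d\mu(t)$. A tilde denotes this integral. The quantities $\rho_l$, $N_l$ and $H_a$ are measurable in $t$. The bounds $w_l^2\le C2^l\ln(l+2)$ and $N_l\le C_\varepsilon\ln(l+2)$ are uniform in $t$.

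Write $\mathsf A_nR=n^{-1}\sum_{|i|\le8n}R\circ\theta^i$. By Birkhoff's theorem and Fatou's lemma,

$$R_a\ge0,\quad\mathrm ER_a\to0\qquad\Longrightarrow\qquad\liminf_{a\to\infty}\lim_{n\to\infty}\mathsf A_nR_a=0\quad a.s.\tag{5.1}$$

*Step 1: increments.* Let $r_n\le n$ tend to infinity, and choose $l$ with $2r_n\le2^l<4r_n$. An interval $J\subset(0,2n]$ with $|J|\le r_n$ is contained in $(i,i+2^l]$ for at least $2^{l-1}$ values of $i\in[-4n,2n]$. For each normalized sequence and $l\ge a$, Lemma 4.4 therefore gives
$$(|S(J)|-w_l)_+^2\le2n\,\mathsf A_nH_a.$$
By dominated convergence, $\mathrm E\widetilde H_a\to0$. Integrating in $t$ and using (5.1), we get

$$\max_{J\subset(0,2n],\ |J|\le r_n}\|S(J)\|^2\le Cr_n\ln\ln n+o(n)\qquad a.s.\tag{5.2}$$

*Step 2: dyadic bandwidths.* Put
$$V_{n,q}=\frac1{nq}\sum_{i=0}^{n-1}\|S((i,i+q])\|^2 .$$
Fix $\varepsilon\in(0,1)$. By (B1), there is $\kappa_n\to0$ such that $d:=N_l2^l\le\kappa_nn$ for all $t$ and all $2^l\le b_n$. For each normalized sequence,

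$$\sum_{i=0}^{n-1-d}\overline Y_l\circ\theta^i\le\sum_{i=0}^{n-1}Y_l\circ\theta^i\le\sum_{i=-d}^{n-1}\overline Y_l\circ\theta^i,\qquad0\le Z_l^2-Y_l\le4\cdot2^{-l}(M_l-w_l)_+^2 .$$

Define
$$R_a=4H_a+\sum_{l\ge a}\big(|\overline Y_l-e_l|-6\varepsilon\big)_++\sup_{l\ge a}(1-e_l).$$
If $2^a\le2^l\le b_n$ and $\kappa_n<1$, it follows that

$$\Big|\frac1n\sum_{i=0}^{n-1}Z_l^2\circ\theta^i-1\Big|\le\kappa_n+12\varepsilon+\mathsf A_nR_a .$$

Uniform integrability gives $e_l\to1$. Together with Lemmas 4.4 and 4.5, this shows that $\mathrm ER_a\le C_\varepsilon$ and $\mathrm ER_a\to0$. Hence $\mathrm E\widetilde R_a\to0$. Integrate in $t$, apply (5.1), and let $\varepsilon\to0$. We obtain $V_{n,q}\to1$ in the range $b_n$, for dyadic $q$.

*Step 3: bandwidths $k2^l$ with $k$ fixed.* For $0\le r<k$, consider
$$\xi^{(r)}_a=k^{-1/2}S\big((r+(a-1)k,\,r+ak]\big).$$
These sequences satisfy the hypotheses with shift $\theta^k$ and the same $\sigma^2(t)$. Moreover $V_{km,k2^l}=k^{-1}\sum_rV^{(r)}_{m,2^l}$. Apply Step 2 with the range $b_{k(m+1)}$. Since $nV_{n,q}$ is nondecreasing in $n$, the convergence extends to $q=k2^l$.

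*Step 4: all bandwidths.* Let
$$D_n(q)^2=\frac1n\sum_{i\in\mathbb Z}\big\|S\big((i,i+q]\cap(0,n]\big)\big\|^2 .$$
The sums defining $D_n(q)^2/q$ and $V_{n,q}$ differ in at most $2q$ terms. By (5.2) with $r_n=b_n$, their difference tends to zero almost surely, uniformly in $q\le b_n$.

By Step 2, and by Birkhoff's theorem for each fixed $q$,
$$\Lambda=\sup_n\max_{2^l\le b_n}2^{-l/2}D_n(2^l)<\infty\qquad a.s.$$
Minkowski's inequality gives $|D_n(q)-D_n(q')|\le D_n(q-q')$ for $q'\le q$. Expanding $q$ in base 2, we find $D_n(q)\le4\Lambda\sqrt q$ for $q\le b_n$.

Fix $j$. Each $q\ge2^j$ admits $q'=k2^l$ with $k<2^{j+1}$ and $0\le q-q'\le2^{-j}q$. Then
$$|D_n(q)-D_n(q')|\le4\Lambda2^{-j/2}\sqrt q .$$
Apply Step 3 to these finitely many $k$, and let $j\to\infty$. This gives $D_n(q)/\sqrt q\to1$ in the range $b_n$.

Finally, (2.2) and Minkowski's inequality give

$$\Big|\Big(\int\widehat\sigma^2_{n,q}\,d\mu\Big)^{1/2}-\frac{D_n(q)}{\sqrt q}\Big|\le\frac{\sqrt q\,\|S_n\|}n.\tag{5.3}$$

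By (5.2) with $r_n=n$, the right side is $O(\sqrt{b_n\ln\ln n/n})$, which tends to zero. ■

**Corollary 5.2.** *Suppose (A) and (B1) hold.*

*a) If $\mathrm EX_0^2<\infty$ and $\sigma^2=\sum_k\mathrm{Cov}(X_0,X_k)<\infty$, the estimator (2.2) computed from $X_1,\dots,X_n$ converges to $\sigma^2$ in the range $b_n$.*

*b) If $\Gamma(s,s)$ and $\Gamma(t,t)$ are finite, then $\widehat\Gamma_{n,q}(s,t)\to\Gamma(s,t)$ in the range $b_n$.*

**Proof:** Take for $\mu$ a point mass. For b), apply the theorem to the centered versions of $I_{\{X_i\le s\}}$, $I_{\{X_i\le t\}}$ and their sum, and polarize. All three are nonincreasing functions of $X_i$, and $\Gamma(s,t)^2\le\Gamma(s,s)\Gamma(t,t)$. ■

We now turn to uniform convergence.

**Theorem 5.3.** *Under (A), (C) and (B2),*
$$\sup_{s,t}\big|\widehat\Gamma_{n,q}(s,t)-\Gamma(s,t)\big|\longrightarrow0\qquad\text{in the range }b_n.$$

**Proof:** We may assume that $X_i$ is uniform on $[0,1]$, and that $b_n\le B\sqrt n$ with $B\ge1$. In this proof $C$ may depend on $B$ and $\sup\Gamma$. Let $\xi_i(t)=I_{\{X_i\le t\}}-t$ and $S_{p,a}(t)=S_p(t)\circ\theta^{ap}$. Note that $S_{p,a}(t)+pt$ is nondecreasing in $t$.

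The continuous kernels $\mathrm E[S_p(s)S_p(t)]/p$ increase to $\Gamma$. By Dini's theorem they converge uniformly, so they are equicontinuous. With Lemma 3.3, this shows that $S_p(t)^2/p$ is uniformly integrable in $(p,t)$. Given $\varepsilon\in(0,1)$, we can therefore choose an integer $d$ and $K\geq1$ such that, for all $p$ and all $s,t$ with $|s-t|\le1/d$,

$$\mathrm E\big(S_p(s)-S_p(t)\big)^2\le\varepsilon^2p,\qquad\mathrm E\big[S_p(t)^2;\ |S_p(t)|>K\sqrt p/4\big]\le\varepsilon^2p.\tag{5.4}$$

Put $\pi t=\lfloor dt\rfloor/d$. In Steps 1 and 2 we show that almost surely, for all large dyadic $n$ and all dyadic $p\le\sqrt n$,

$$\sup_t\frac1n\sum_{0\le a<n/p}\big(S_{p,a}(t)-S_{p,a}(\pi t)\big)^2\le C\varepsilon^2.\tag{5.5}$$

*Step 1: clipped sums.* Let $T_{p,a}(t)$ be $S_{p,a}(t)$ clipped at $\pm K\sqrt p$. Divide each cell of the grid $\{j/d\}$ into $\lceil\sqrt p/\varepsilon\rceil$ equal parts. Let $z$ be a point of this fine grid, and $z'$ a point of the coarse grid with $0\le z-z'\le1/d$. The variable
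$$\frac1n\sum_a\big(T_{p,a}(z)-T_{p,a}(z')\big)^2$$
has mean at most $\varepsilon^2$. It is $(4K\sqrt p/n)$-Lipschitz in each of the jointly associated variables $\xi_i(z)$, $\xi_i(z')$. By Lemma 3.1 its variance is at most $CK^2p/n$.

There are $O(\sqrt p)$ such pairs, and the sum of $p^{3/2}/n$ over dyadic $n$ and $p\le\sqrt n$ is finite. By the Borel-Cantelli Lemma, all these variables are eventually at most $2\varepsilon^2$.

If $t$ lies between consecutive fine points $u$ and $v$, then
$$T_{p,a}(u)-\varepsilon\sqrt p\le T_{p,a}(t)\le T_{p,a}(v)+\varepsilon\sqrt p .$$
So (5.5) holds with $T$ in place of $S$.

*Step 2: the excess over the clipping level.* It suffices to prove that eventually

$$\sup_t\frac1n\sum_a\big(S_{p,a}(t)-K\sqrt p\big)_+^2\le C\varepsilon^2,\tag{5.6}$$

since the same argument for $1-X_i$ controls the negative excess.

Let $h$ run over $1,\frac12,\frac14,\dots$, and let $\sum_h'$ be the sum restricted to $ph\ge K\sqrt p/8$. Put $\nu_{p,h}(t)=ph^2\,\mathrm P(S_p(t)>2ph)$. Then

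$$(s-K\sqrt p)_+^2\le64\sum\nolimits_h'p^2h^2I_{\{s>4ph\}}\quad(s\le p),\qquad\sum\nolimits_h'\nu_{p,h}(t)\le\varepsilon^2.\tag{5.7}$$

For the first inequality, choose $h$ with $4ph<s\le8ph$. The second follows from (5.4) by summing a geometric series.

Fix $h$, a point $v\in\{h,2h,\dots,1\}$ and a dyadic integer $r$. For dyadic $p$, let $n=n_p=rp^2$ and $g_p(s)=\min((s-2ph)_+,ph)$. Define

$$\Psi_p(t)=\frac{ph}n\sum_{0\le a<n/p}g_p\big(S_{p,a}(t)-p(v-t)\big),\qquad v-h\le t\le v.$$

This process is nondecreasing in $t$ and has a continuous mean. It satisfies

$$\frac1n\sum_ap^2h^2I_{\{S_{p,a}(t)>4ph\}}\le\Psi_p(t),\qquad\mathrm E\Psi_p(t)\le\nu_{p,h}(t)\le C,\qquad\mathrm{Var}\,\Psi_p(t)\le\frac{Ch^2}r,\tag{5.8}$$

where the last bound comes from Lemma 3.1.

Let $\kappa=\varepsilon^2h^{1/8}$, and let $\mathcal B_p$ be the event that $\Psi_p(t)>\mathrm E\Psi_p(t)+16\kappa$ for some $t\in[v-h,v]$. We claim that

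$$\sum_p\mathrm P(\mathcal B_p)\le\frac{Ch^2}{r\kappa^4}.\tag{5.9}$$

Write $\nu_p=\nu_{p,h}(v)$. Lemma 4.2 gives $\sum_p\nu_p\le C$, and monotonicity gives $\mathcal B_p\subset\{\Psi_p(v)>16\kappa\}$. If $h^2>8\kappa r$, then (5.9) follows from Markov's inequality. So assume $h^2\le8\kappa r$.

At most $C/\kappa$ values of $p$ have $\nu_p>\kappa$. For each of them, divide $[v-h,v]$ into at most $C/\kappa$ intervals on which $\mathrm E\Psi_p$ increases by at most $\kappa$. Monotonicity and Chebyshev's inequality at the endpoints give $\mathrm P(\mathcal B_p)\le Ch^2/(r\kappa^3)$. These $p$ therefore satisfy the bound (5.9).

For the set of $p$ with $\nu_p\le\kappa$, apply Lemma 4.1 to $\xi_i(v)$, with $x_p=8\kappa rp/h\ge ph$. For $p\le m\le n_p$,

$$\mathrm EG_p(m)\le\frac{m\nu_p}{ph}\le\frac{x_p}8,\qquad\mathrm E\Big(G_p(m)-\frac{x_p}4\Big)_+\le\frac{2\,\mathrm{Var}\,G_p(m)}{x_p}\le\frac{Cmh}{\kappa rp}.$$

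The triple sum in that lemma is thus at most
$$\frac C\kappa\sum_{p,p'}\frac{(p\wedge p')^2}{pp'}\,\nu_{p'}\le\frac C\kappa .$$
On $\mathcal B_p$ we have $G_p(n_p)>2x_p$, and $x_p^2/n_p=64\kappa^2r/h^2$. So these $p$ contribute at most $Ch^2/(r\kappa^3)$. This proves (5.9).

Now sum (5.9) over the $1/h$ points $v$, then over $h$ and $r$. The total is at most $C\varepsilon^{-8}\sum_hh^{1/2}\sum_rr^{-1}<\infty$. Hence almost surely only finitely many of these events occur. By (5.7) and (5.8), the left side of (5.6) is eventually at most $64\varepsilon^2(1+16\sum_hh^{1/8})$. This proves (5.6), and with it (5.5).

*Step 3: the estimator.* Given any large $n$, take a dyadic $n'\in[B^2n,2B^2n)$, so that $b_n\le\sqrt{n'}$. Split each window $(i,i+q]\subset(0,n]$ into maximal intervals of the form $(ap,(a+1)p]$ with $p$ dyadic. A window has at most two such intervals of each length, and an interval of length $p$ occurs in at most $p$ windows. Minkowski's inequality and (5.5) at $n'$ give, for $q\le b_n$,

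$$\sup_t\Big(\sum_{i=0}^{n-q}\big(S_q(t)-S_q(\pi t)\big)^2\circ\theta^i\Big)^{1/2}\le\sum_{p\le q}(Cpn'\varepsilon^2)^{1/2}\le C\varepsilon\sqrt{nq}.$$

It remains to handle the boundary windows and the centering in (2.2). The function $S(J)(t)+|J|t$ is nondecreasing, and $S(J)$ vanishes at 0 and 1. Hence
$$\sup_t|S(J)(t)|^3\le3|J|\int_0^1S(J)(t)^2\,dt .$$
By (5.2) with Lebesgue measure, $\sup_t|S(J)(t)|=o(\sqrt n)$ uniformly over $J\subset(0,n]$ with $|J|\le b_n$. Likewise $\sup_t|S_n(t)|=o(n^{3/4})$. So the at most $2q$ boundary windows and the centering error $\sqrt q\,|S_n(t)|/n$ are uniformly negligible.

We conclude that eventually, for all $q\le b_n$ and all $t$,
$$\widehat\Gamma_{n,q}(t,t)-2\widehat\Gamma_{n,q}(t,\pi t)+\widehat\Gamma_{n,q}(\pi t,\pi t)\le C\varepsilon^2 .$$
By (5.4), $\Gamma$ satisfies the same bound. Both kernels are nonnegative definite, and Corollary 5.2 gives convergence on the coarse grid. By the Cauchy-Schwarz inequality, the limiting uniform error is at most $C\varepsilon$. Let $\varepsilon\to0$. ■

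**Remark 5.4.** Under (A) and (C), the unweighted estimator of [12] is uniformly strongly consistent if $q_n\to\infty$ and $q_n\le n^\beta$ for some $\beta<1/4$. Indeed, the variables $I_{\{X_i\le s,X_{i+k}\le t\}}$, $i\in\mathbb Z$, are associated, and by Lemma 3.1 their long-run variance is at most $4\sup\Gamma$. Use Lemma 3.3 on a quantile grid of mesh $n^{-1/4}$. The absolute maximum of their centered partial sums, over lengths up to $n$ and over all $(s,t)$, then has mean $O(n^{3/4})$, uniformly in $k\ge0$. After division by $n$, this is summable over $k\le n^\beta$ and dyadic $n$. Dini's theorem controls the omitted lags.

## 6. Sharpness of the bandwidth ranges

**Theorem 6.1.** *Let the $X_n$ be independent with continuous $F$, let $c>0$, and let $q_n=\lceil cn/\ln\ln n\rceil$. If $0<F(t)<1$, then almost surely $\limsup_n\widehat\Gamma_{n,q_n}(t,t)>\Gamma(t,t)$. Almost surely, the upper limit of the largest eigenvalue of $\widehat\Gamma_{n,q_n}$ on $L^2(dF)$ also exceeds the largest eigenvalue of $\Gamma$.*

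**Proof:** We show that $\limsup\widehat\sigma^2_{n,q_n}>1$ almost surely for bounded, centered, independent and identically distributed $\xi_i$ of variance 1. The theorem follows by applying this, after normalization, to $I_{\{X_i\le t\}}-F(t)$ and to its integral against a leading eigenfunction of $\Gamma$.

Let $\gamma=\sqrt{c/8}$, $n=2^j$, $q=q_n$ and $m=\lfloor q/2\rfloor$. Let $A_j$ be the event that

$$\frac1{nq}\sum_{i=0}^{n-2q}S((i,i+q])^2\ge1-\frac{\gamma^2}4,\qquad\max_{n-q\le i\le n-m}|S((i,n-m])|\le\gamma\sqrt n,\qquad|S_{n-m}|\le\sqrt n\Big(\frac nq\Big)^{1/4}.$$

The first variable has mean tending to 1 and variance $O(q/n)$. Together with Kolmogorov's inequality, this gives $\mathrm P(A_j)\to1$.

Let $E_j=\{2\gamma\sqrt n\le S((n-m,n])\le3\gamma\sqrt n\}$. Cramér's moderate deviation theorem gives
$$\ln\mathrm P(E_j)\sim-2\gamma^2n/m\sim-\tfrac12\ln j,$$
so $\sum_j\mathrm P(E_j)=\infty$. The ratio of the partial sums of $I_{A_j}\mathrm P(E_j)$ and of $\mathrm P(E_j)$ tends to 1 in mean. Hence $\sum_jI_{A_j}\mathrm P(E_j)=\infty$ almost surely.

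The event $A_j$ depends only on $\xi_1,\dots,\xi_{n-m}$, and $E_j$ is independent of these variables. By Lévy's conditional Borel-Cantelli Lemma, $A_j\cap E_j$ occurs infinitely often.

On this event, at least $q/2$ further windows, those with $n-q\le i\le n-m$, have $S((i,n])\ge\gamma\sqrt n$. Thus $D_n(q)^2/q\ge1+\gamma^2/4$, while the right side of (5.3) tends to zero. ■

**Theorem 6.2.** *Let $q_n=o(n)$ be positive integers with $\limsup q_n/\sqrt n=\infty$. There is a sequence satisfying (A) and (C), with density bounded by 2 and $\sum_k\sup_{s,t}\varphi_k(s,t)<\infty$, such that $\sup_t\widehat\Gamma_{n,q_n}(t,t)\to\infty$ in probability along a subsequence.*

**Proof:** Choose $n_j\to\infty$ such that $m_j=q_{n_j}$ satisfies $m_j\ge2^{6j}\sqrt{n_j}$ and $2^jm_j/n_j\to0$. Put
$$h_j=2^j\sqrt{n_j}/m_j,\qquad\beta_j=2^{-3j}/n_j .$$
Since $\sum_{j\ge1}2^{4j}h_j\le1$, we can place in $(0,1]$, for each $j\ge1$, a family of $2^{4j}$ cells $(a,a+h_j]$, with all cells disjoint.

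To each cell $U$ of generation $j$ and each $i\in\mathbb Z$, attach an independent Bernoulli switch that is on with probability $\beta_j$. Let $A_{U,i}=1$ if a switch of $U$ is on at some time in $(i-2m_j,i]$, and $A_{U,i}=0$ otherwise.

Take independent uniform variables $V_i$, independent of the switches. Set $X_i=(a+V_i)/2$ if $V_i$ lies in a cell $U$ with left endpoint $a$ and $A_{U,i}=1$. Otherwise set $X_i=V_i$. Each $X_i$ is nondecreasing in $V_i$ and nonincreasing in the switches, so (A) holds.

Given the switches, the $X_i$ are independent, with distribution functions
$$t+\sum_UA_{U,i}\,b_U(t),\qquad b_U(t)=\mathrm{dist}(t,\mathbb R\setminus U).$$
The density is therefore at most 2, and for $k\ne0$,
$$\varphi_k(s,t)=\sum_Ub_U(s)b_U(t)\,\mathrm{Cov}(A_{U,0},A_{U,k}).$$
In generation $j$, Lemma 3.1 bounds this covariance by $\beta_j(2m_j-|k|)_+$. Since the cells are disjoint,
$$\sum_{k\ne0}\sup_{s,t}\varphi_k(s,t)\le\sum_jh_j^2m_j^2\beta_j=\sum_j2^{-j}.$$
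Thus (C) holds.

The number of switches of generation $j$ that are on during $[1,n_j-2m_j]$ is binomial, with mean asymptotic to $2^j$. So with probability tending to 1 there is one. Select it using the switches alone, and let $t$ be the midpoint of its cell.

For $2m_j$ consecutive times, $I_{\{X_i\le t\}}$ then has conditional mean $t+h_j/2$. The selected cell is active during a fraction $O_P(2^jm_j/n_j)=o_P(1)$ of the sample. By Kolmogorov's inequality, given the switches, all interval sums of these indicators are within $O_P(\sqrt{n_j})=o_P(m_jh_j)$ of their conditional means.

Hence, with probability tending to 1, at least $m_j$ of the centered window sums in (2.2) exceed $m_jh_j/4$. On this event,
$$\widehat\Gamma_{n_j,m_j}(t,t)\ge\frac{m_j^2h_j^2}{16n_j}=\frac{4^j}{16}.\qquad■$$

## 7. Estimation of the eigenvalues and the Cramér-von Mises test

Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R$. We identify each kernel with its integral operator on $L^2(\mu)$. We write $\|\cdot\|_1$ for the trace norm and $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues. Convergence of each eigenvalue separately does not suffice to calibrate the test, so we control the sum of all the errors.

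**Theorem 7.1.** *Suppose (A) and (B1) hold and $\int\Gamma(t,t)\,d\mu(t)<\infty$. Then*
$$\sum_i\big|\lambda_i(\widehat\Gamma_{n,q})-\lambda_i(\Gamma)\big|\le\big\|\widehat\Gamma_{n,q}-\Gamma\big\|_1\longrightarrow0\qquad\text{in the range }b_n.$$

**Proof:** The inequality is Lidskii's (see [19, Chapter 1]). Let $\xi_i(t)=I_{\{X_i\le t\}}-F(t)$. Let $P$ range over the orthogonal projections onto spans of finitely many indicators of disjoint sets of finite measure. These projections approximate the identity strongly.

Since $\Gamma$ need not be continuous, we first identify its trace. The covariance kernels $\Gamma_m$ of $S_m/\sqrt m$ increase pointwise to $\Gamma$, and they converge in Hilbert-Schmidt norm by dominated convergence. Thus $\Gamma$ is nonnegative definite, and Fatou's lemma gives
$$\mathrm{tr}\,\Gamma\le\lim_m\mathrm{tr}\,\Gamma_m=\int\Gamma(t,t)\,d\mu .$$
The pointwise inequality $\Gamma\ge\Gamma_m$ gives $\mathrm{tr}\,P\Gamma P\ge\mathrm{tr}\,P\Gamma_mP$ for all $P$ and $m$. So equality holds above.

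Theorem 5.1 now gives $\mathrm{tr}\,\widehat\Gamma_{n,q}\to\mathrm{tr}\,\Gamma$ in the range $b_n$. For a nonnegative simple function $e\in L^2(\mu)$, the variables $\langle\xi_i,e\rangle$ are associated. Their long-run variance is $\langle\Gamma e,e\rangle$, and its estimator is $\langle\widehat\Gamma_{n,q}e,e\rangle$. By Theorem 5.1 and polarization, $P\widehat\Gamma_{n,q}P\to P\Gamma P$ in the range $b_n$, for each fixed $P$.

Every nonnegative trace class operator $A$ satisfies
$$\|A-PAP\|_1\le2\|A(1-P)\|_1\le2(\mathrm{tr}A)^{1/2}(\mathrm{tr}A-\mathrm{tr}\,PAP)^{1/2}.$$
Apply this to $\Gamma$ and to $\widehat\Gamma_{n,q}$. The limiting error is at most $4(\mathrm{tr}\,\Gamma)^{1/2}(\mathrm{tr}\,\Gamma-\mathrm{tr}\,P\Gamma P)^{1/2}$, which can be made arbitrarily small. ■

Consider the Cramér-von Mises statistic $\omega_n^2=n\int(\widehat F_n-F)^2dF$. Its mean increases to $\int\Gamma(t,t)\,dF(t)$. So for $\mu=dF$, the integrability condition in Theorem 7.1 says exactly that the statistic has bounded mean.

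**Corollary 7.2.** *Suppose (A) and (B1) hold, $F$ is continuous, and $\sup_n\mathrm E\omega_n^2<\infty$. Let $q_n\le b_n$ be bandwidths, possibly depending on the data, with $q_n\to\infty$ almost surely. Let $\zeta_i$ be independent standard normal variables, independent of the data. For $0<\alpha<1$, let $\widehat c_n$ be the conditional $(1-\alpha)$-quantile of $\sum_i\lambda_i(\widehat\Gamma_{n,q_n})\zeta_i^2$, with eigenvalues taken on $L^2(dF)$. Then $\widehat c_n$ converges almost surely to the $(1-\alpha)$-quantile of $\sum_i\lambda_i(\Gamma)\zeta_i^2$, and*
$$\mathrm P(\omega_n^2>\widehat c_n)\longrightarrow\alpha .$$

**Proof:** Given the data, the mean absolute difference of the two series is at most $\sum_i|\lambda_i(\widehat\Gamma_{n,q_n})-\lambda_i(\Gamma)|$. This tends to zero almost surely by Theorem 7.1. Since $\mathrm{tr}\,\Gamma\ge1/6$, the distribution function of $\sum_i\lambda_i(\Gamma)\zeta_i^2$ is continuous, and strictly increasing on $(0,\infty)$. Hence the quantiles converge.

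Under $\int\Gamma(t,t)\,dF(t)<\infty$, the empirical process converges in distribution in $L^2(dF)$ to the centered Gaussian element with covariance $\Gamma$ (Morel and Suquet [15]). Thus $\omega_n^2$ converges in distribution to $\sum_i\lambda_i(\Gamma)\zeta_i^2$, and Slutsky's lemma completes the proof. ■

## References

[1] C. Azevedo and P. E. Oliveira (2000). Kernel-type estimation of bivariate distribution function for associated random variables. In: *New Trends in Probability and Statistics*, Vol. 5, VSP, 17–25.

[2] B. Bercu and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869.

[3] I. Berkes, L. Horváth, P. Kokoszka and Q.-M. Shao (2005). Almost sure convergence of the Bartlett estimator. *Period. Math. Hungar.* 51, 11–25. Restated as Theorem A.1 in *Ann. Statist.* 34 (2006), 1140–1165.

[4] M. V. Boutsikas and E. Vaggelatou (2002). On the distance between convex-ordered random variables, with applications. *Adv. Appl. Probab.* 34, 349–374.

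[5] A. Bulinski and A. Shashkin (2007). *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific, Singapore.

[6] B. Delyon (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 752–779.

[7] M. Denuit, J. Dhaene and C. Ribas (2001). Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.* 28, 305–308.

[8] J. D. Esary, F. Proschan and D. W. Walkup (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38, 1466–1474.

[9] J. M. Flegal and G. L. Jones (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. *Ann. Statist.* 38, 1034–1070.

[10] A. Franche (2000). Estimation des valeurs propres de la covariance du processus empirique sous dépendance faible. Application à la statistique de test de Cramér-von Mises. Preprint, Univ. Sci. Techn. Lille.

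[11] M. Ge and Y. Liu (2026). Time-uniform dependent central limit theory. arXiv:2610.29288.

[12] C. Henriques and P. E. Oliveira (2003). Covariance of the limit empirical process under association: consistency and rates for the histogram. Pré-Publicações do Departamento de Matemática da Universidade de Coimbra, 03-23.

[13] C. Henriques and P. E. Oliveira (2008). Strong convergence rates for the estimation of a covariance operator for associated samples. *Stat. Inference Stoch. Process.* 11, 77–91.

[14] P. L. Hsu and H. Robbins (1947). Complete convergence and the law of large numbers. *Proc. Nat. Acad. Sci. USA* 33, 25–31.

[15] B. Morel and C. Suquet (2002). Hilbertian invariance principles for the empirical process under association. *Math. Methods Statist.* 11, 203–220.

[16] C. M. Newman (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

[17] C. M. Newman and A. L. Wright (1981). An invariance principle for certain dependent sequences. *Ann. Probab.* 9, 671–675.

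[18] M. Peligrad and R. Suresh (1995). Estimation of variance of partial sums of an associated sequence of random variables. *Stochastic Process. Appl.* 56, 307–319.

[19] B. Simon (2005). *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, Providence.

[20] V. Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.
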